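# A Cube-Root Law for Human Labels in On-Policy Prediction-Powered Alignment

Claude

*Autonomous unpublished manuscript*

## Abstract

On-policy post-training can score any number of rollouts with a teacher reward model, but only a few with humans. We determine, up to logarithmic factors, how many human labels are needed to reach an $\epsilon$-stationary point of the expected human reward minus a known regularizer. The worst case is over regularizers and over $d$-parameter policy classes with unit-bounded scores and $\chi^2$-coverage $C\ge2$. Labels lie within $1$ of the teacher's reward, and the teacher's bias is at most $\delta\in[8\epsilon,1]$. When rollouts and computation are free and $d\gtrsim\log^2(1/\epsilon)$, the answer is
$$\epsilon^{-2}\min\{C,\ (Cd)^{1/3},\ \delta/\epsilon\}.$$
We also determine the cost of limited interaction. With $k$ rounds of annotation, where $k$ is below $\delta/\epsilon$ by a polylogarithmic factor and $d\gtrsim\log^2(C/\epsilon)$, the minimum becomes $\min\{C,\ Cd/k^2+(Cd)^{1/3}\}$. The upper bounds need no convexity, no smoothness constant and no model of the reward. The lower bounds hold for learners that know the policy class and may request a label on any completion.

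## 1 Introduction

Reinforcement learning from human feedback improves a policy by scoring its own rollouts. Human scores are expensive, so most scoring is delegated to a teacher reward model, whose errors the policy can learn to exploit (Gao et al., 2023). Prediction-powered training corrects the teacher's gradient with a small human-labeled batch (Shoham et al., 2025). Frankel et al. (2026) allow this correction to be biased, find the weights that minimize the error of one step, and apply the method to on-policy training.

A per-step analysis does not determine the labeling budget. The convergence theorem of Frankel et al. draws fresh labels at every step, and their on-policy analysis stops at the error of a single update. Old labels can lose their value in two ways: the policy overfits them, or it moves to completions that they do not cover. This leaves a basic question.

> *When rollouts and teacher scores are free, how many human labels does an entire on-policy run need, and when should they be collected?*

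Estimating one gradient to accuracy $\epsilon$ takes about $\epsilon^{-2}$ labels. We show that a whole run costs this amount times the smallest of three factors. The factor $C$ is attained by labeling reference rollouts once. The factor $\delta/\epsilon$ is attained by optimizing the teacher's reward and then labeling on-policy. The factor $(Cd)^{1/3}$ is attained by a rough global correction followed by a short on-policy ascent.

For example, suppose that $d$ is polylogarithmic and policies may have density up to $e^\kappa$ relative to the reference. Then coverage costs a factor $e^\kappa$ with one round of annotation, and at most about $e^{\kappa/3}$ with many rounds.

Our contributions are the following. All of them count labels only, and treat rollouts and computation as free.

1. **Minimax label complexity.** Under bounded scores, coverage and teacher error, and in at least polylogarithmic dimension, we give matching bounds with and without a limit on annotation rounds (Theorem 1).
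2. **Dimension-free label reuse.** One sample of nearly $\epsilon^{-2}$ labels yields a corrected teacher that passes a test of unit second moment, even when the test depends arbitrarily on that same corrected teacher (Lemma 1). The three labeling schedules follow from this (Theorem 2).
3. **A lower bound for every labeling strategy.** We construct policy classes with bounded density ratios on which a learner must either pay for a global search or solve many estimation problems in sequence (Theorem 3).

## 2 Background and Problem Formulation

**Setup.** Let $\mathcal Z$ be a finite set of prompt–completion pairs $z=(x,o)$. We identify a policy with the joint law $\pi_\theta(z)=P_X(x)\pi_\theta(o\mid x)>0$, which is continuously differentiable in $\theta\in\mathbb R^d$. The objective is
$$J(\theta)=\mathbb E_{\pi_\theta}[r]-\Omega(\theta).$$
Here $r$ is the unknown mean human reward. The regularizer $\Omega\ge0$ is known, continuously differentiable and independent of $r$; a KL anchor is one example. A teacher supplies a known reward $f$, and $J^f$ denotes the objective with $f$ in place of $r$. Querying $z$ returns a fresh human label with mean $r(z)$.

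**Assumption 1 (Bounded scores).** $\|\nabla\log\pi_\theta(z)\|\le G$ for all $\theta$ and $z$.

**Assumption 2 (Coverage).** For a reference policy $\pi_{\rm ref}$, we have $\mathbb E_{\pi_{\rm ref}}[(\pi_\theta/\pi_{\rm ref})^2]\le C$ for all $\theta$.

**Assumption 3 (Teacher quality).** Every label at $z$ lies within $\sigma$ of $f(z)$, and $\mathbb E_{\pi_\theta}|r-f|\le\delta\le\sigma$ for all $\theta$.

Rescaling parameters and rewards gives $G=\sigma=1$ and replaces $(\epsilon,\delta)$ by $(\epsilon/(G\sigma),\delta/\sigma)$. We use these units throughout. Since $\|\nabla J-\nabla J^f\|\le\delta$, no labels are needed when $\epsilon>\delta$.

**Learners.** A learner knows everything except the label distributions. In each *round* it submits a batch of queries, chosen using the labels of earlier rounds. It succeeds if its output satisfies $\|\nabla J(\hat\theta)\|\le\epsilon$. Let $n^\star_k$ be the least label budget with which some $k$-round learner succeeds with probability at least $2/3$ on every instance satisfying Assumptions 1–3. Let $n^\star$ be the same quantity with no limit on rounds.

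**Prediction-powered training.** Suppose the teacher's gradient has bias $B$ and residual variance $S$. With $n$ fresh labels and unlimited pseudo labels, the optimally weighted estimator of Frankel et al. (2026) has mean-squared error $B^2S/(nB^2+S)\asymp\min\{B^2,S/n\}$. We seek the counterpart of this formula for the final policy, when $n$ counts all labels used.

## 3 Label-Optimal On-Policy Training

Proofs for Sections 3.2 and 3.3 are in Appendix A. Theorem 1 and Corollary 1 combine them with Section 4 and are proved in Appendix C.

### 3.1 The minimax label complexity

**Theorem 1 (Cube-root law).** There is an absolute constant $c$ such that the following hold whenever $C\ge2$ and $8\epsilon\le\delta\le1$.

(i) If $d\ge c\log^2(1/\epsilon)$, then up to factors polylogarithmic in $1/\epsilon$,
$$n^\star=\tilde\Theta\Big(\epsilon^{-2}\min\{C,\ (Cd)^{1/3},\ \delta/\epsilon\}\Big).$$

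(ii) Let $\lambda=\log(C/\epsilon)$. If $d\ge c\lambda^2$ and $1\le k\le\delta/(c\lambda^{11}\epsilon)$, then up to factors polynomial in $\lambda$,
$$n_k^\star=\tilde\Theta\Big(\epsilon^{-2}\min\{C,\ Cd/k^2+(Cd)^{1/3}\}\Big).$$

Solving (i) for $\epsilon$ and ignoring logarithms, the best squared gradient norm from $n$ labels is
$$\min\Big\{\delta^2,\ \ (\delta/n)^{2/3},\ \ \min\{C,(Cd)^{1/3}\}/n\Big\}.$$
The outer terms correspond to the bias and variance regimes of the per-step formula. The middle term has no per-step analogue. Reducing the teacher's bias saves nothing in the worst case until $\delta/\epsilon$ falls below $\min\{C,(Cd)^{1/3}\}$, and it saves labels proportionally after that.

**Corollary 1 (A KL budget saves no labels).** Replace Assumption 2 by $D_{\rm KL}(\pi_\theta\|\pi_{\rm ref})\le\kappa$ for all $\theta$, where $\kappa\ge1$. If $8\epsilon\le\delta\le1$ and $d\ge c\log^2(1/\epsilon)$, the label complexity is $\tilde\Theta(\delta/\epsilon^3)$ for every such $\kappa$.

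### 3.2 Correcting the teacher with reused labels

Write $b=r-f$, and let $y\in[-1,1]$ denote a label minus the teacher's reward. We train on a corrected teacher $f+q$. The correction must be accurate at the policy that it produces, and that policy depends on the labels through $q$. The next lemma handles this dependence at logarithmic cost.

**Lemma 1 (Self-consistent correction).** Let $\nu$ be a known distribution on $\mathcal Z$. To each $q:\mathcal Z\to[-1,1]$, associate a known vector-valued function $h_q$ on $\mathcal Z$ with $\mathbb E_\nu\|h_q\|^2\le1$. Let $\eta,\alpha\in(0,1/2]$. There is a procedure that labels $O(\eta^{-2}\log^4(1/(\eta\alpha)))$ independent draws from $\nu$ and, with probability at least $1-\alpha$, returns $q$ such that
$$\|\mathbb E_\nu[(q-b)h_q]\|\le\eta .$$

The map $q\mapsto h_q$ is arbitrary and may include a full training run. The procedure splits the labels into logarithmically many folds and consults a fold only when all earlier estimates agree. A potential argument shows that the number of consultations is bounded by a geometrically decreasing sequence, so the last fold is used only once. See Appendix A.1 for a proof.

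### 3.3 Three labeling schedules

**Theorem 2 (Upper bounds).** Let $\epsilon\le\delta\le1$. Under Assumptions 1–3, each of the following budgets suffices for success with probability $2/3$.

(a) *Offline:* one round and $\tilde O(C/\epsilon^2)$ labels.

(b) *On-policy:* $13\delta/\epsilon$ rounds and $\tilde O(\delta/\epsilon^3)$ labels. This part does not need Assumption 2.

(c) *Hybrid:* for any $D\ge1$, $42D$ rounds and $\tilde O((Cd/D^2+D)/\epsilon^2)$ labels.

The hidden factors are polylogarithmic in $C/\epsilon$ for (a), and in $1/\epsilon$ otherwise.

The hybrid schedule first estimates policy values to the coarse accuracy $D\epsilon$, using reference rollouts. It then ascends from the best candidate. Each on-policy round either stops or gains $\epsilon/4$, so only $O(D)$ rounds remain. The two costs balance at $D=(Cd)^{1/3}$. See Appendix A.2 for a proof.

## 4 Lower Bounds for On-Policy Alignment

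**Theorem 3 (Search globally or proceed in sequence).** Let $L=\lceil c_1\ln(eC/\epsilon)\rceil$ for a sufficiently large absolute constant $c_1$. Let $\delta\le1$ and $d\ge73L^2$, and let $D$ be an integer with
$$3\le D\le L^{-11}\min\{C,\delta/\epsilon\}.$$
Suppose a learner uses at most $n$ labels and $k$ rounds, and succeeds with probability $2/3$ on every instance. Then either
$$n\ge L^{-18}\epsilon^{-2}\min\{C,\ Cd/D^2\},$$
or both $k\ge D-1$ and $n\ge L^{-18}\epsilon^{-2}D$.

The hard instances have binary labels, $|r-f|\le\delta$ pointwise, $\pi_\theta\le C\pi_{\rm ref}$, $D_{\rm KL}(\pi_\theta\|\pi_{\rm ref})\le1$, $1$-Lipschitz scores, and a convex regularizer.

The reward hides a chain of $D$ passwords, each with up to about $d$ bits. Knowing one password identifies a $1/C$ fraction of completions on which labels weakly encode its neighbors in the chain. Decoding a neighbor takes about $\epsilon^{-2}$ labels, and every stationary point reveals the last password.

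The objective must rise along the chain, so late passwords carry a larger signal, of order $D\epsilon$. A learner can try to find them directly, but a blind query sees that signal only with probability $1/C$. This gives the first alternative. See Appendix B for a proof.

## 5 Related Work

**Prediction-powered training.** Prediction-powered inference (Angelopoulos et al., 2023) has been carried over to optimization by Shoham et al. (2025), Ao et al. (2026), Frankel et al. (2026), and Sfyraki and Wang (2026). These works analyze particular gradient estimators. Theorem 1 optimizes over all ways of collecting and using labels.

**Stationary points and policy gradients.** Variance-reduced policy gradient methods use $O(\epsilon^{-3})$ rollouts under smoothness and other regularity conditions (Xu et al., 2020; Paczolay et al., 2026). The exponent in Theorem 2(b) is therefore familiar, although our bound needs no smoothness constant. Lower bounds of order $\epsilon^{-3}$ are known for stochastic gradient oracles (Arjevani et al., 2023), for reusable samples (Chen et al., 2026), and for black-box policy feedback (Paczolay et al., 2026). Those results count oracle evaluations. Theorem 3 makes the policy class public, charges only for labels, and tracks coverage, dimension and rounds.

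**Coverage in alignment.** Huang et al. (2025) show that $\chi^2$ regularization controls overoptimization where KL regularization can fail; Corollary 1 is in the same spirit. Kim et al. (2026) and Nishikawa and Suzuki (2026) prove benefits of on-policy data under realizability or hierarchical reward structure. Mousavi-Hosseini and Erdogdu (2026) bound reward queries in terms of the base model, and Aouad et al. (2026) study proxy optimization under a KL budget. These works concern reward or accuracy guarantees. We ask only for stationarity, and allow arbitrary rewards and policy classes.

**Local search.** A global warm start followed by local ascent is due to Aldous (1983), and Vavasis (1993) used it for stationary points. Theorem 2(c) adapts this idea to noisy labels. Hidden chains are standard in lower bounds (Aaronson, 2006; Carmon et al., 2020), and chains with both successor and predecessor pointers appear in Hubáček and Yogev (2017). Our construction must also fit exponentially many candidate policies under a single density bound.

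**Reusing data.** Correcting a predictor until it passes tests comes from multicalibration and outcome indistinguishability (Hébert-Johnson et al., 2018; Dwork et al., 2021). The proof of Lemma 1 combines this with transcript counting (Dwork et al., 2015; Blum and Hardt, 2015) and a logarithmic influence function like that of Catoni (2012).

## 6 Conclusion

For stationarity under Assumptions 1–3, the best of three simple labeling schedules is minimax optimal up to logarithms, in the parameter range of Theorem 1. Interaction can reduce the price of coverage from $C$ to $(Cd)^{1/3}$, and any further polynomial saving requires a more accurate teacher.

The results are information-theoretic. The algorithms use exact rollout expectations and global maximization, and the logarithmic factors are large. The lower bound uses a regularizer that confines the parameters, so it does not settle the complexity for a fixed KL penalty. We also do not treat the standard-deviation normalization used in GRPO.

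# Appendix

## A Proofs for Section 3

### A.1 Proof of Lemma 1

Write $\mathbb E$ for expectation under $\nu$. Choose $K=O(\log(1/\eta))$ so that $\gamma=\eta/(8K+24)$ satisfies $2^K>48/\gamma^2$. Choose $m=O(\log(1/(\eta\alpha)))$ with $(1+24/\gamma^2)(7/8)^m\le\alpha/3$. Put $\Lambda=\ln(6K(4m+1)/\alpha)$. Draw $K$ folds, each of size $n_0=\lceil192\Lambda/\gamma^2\rceil$, and let $\hat{\mathbb E}_j$ be the average over fold $j$. The total sample size is as claimed.

**The procedure.** Fold $j$ carries functions $g_j$ and $v_j\ge0$ on $\mathcal Z$, initially zero. Let $g=\sum_j2^jg_j$, and let $q$ be $g$ clipped to $[-1,1]$. Define
$$A_j=1+yg_j+g_j^2+v_j,\qquad e_0(\phi)=\mathbb E[q\phi],\qquad e_j(\phi)=\hat{\mathbb E}_j\Big[\frac{(y+2g_j)\phi}{A_j}\Big]-2\mathbb E[g_j\phi].$$
A *move of size $a$ along $\phi$* on fold $j$ adds $a\phi$ to $g_j$ and $3a^2\phi^2$ to $v_j$. Repeat the following step at most $1+24/\gamma^2$ times.

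1. Draw $m$ fresh uniform sign vectors $\xi$. Keep those for which $\phi_\xi=\langle\xi,h_q\rangle/4$ has $\mathbb E\phi_\xi^2\le1$. The *tests* are $\pm\phi_\xi\mathbf 1\{|\phi_\xi|\le1/\gamma\}$ for the kept vectors.
2. Examine $j=1,\dots,K$ in order. Stop at the first $j$ for which some test has $e_j(\phi)-e_{j-1}(\phi)>\gamma$. If there is no such $j$, return $q$.
3. *Update at $j$:* with $a=\gamma/24$, make a move of size $a$ along $\phi$ on fold $j$. If $j\ge2$, also make a move of size $-2a$ along $\phi$ on fold $j-1$.

**Step 1: Every update raises a potential.** Let $u(t)=\max_{|s|\le1}(st-s^2/2)$. This function is $1$-smooth, and $u'(g)=q$. Set
$$\Psi_j=\hat{\mathbb E}_j\ln A_j-\mathbb E[g_j^2+v_j],\qquad \Psi=\sum_j2^j\Psi_j-\mathbb E\,u(g).$$
A move of size $a'$ changes $A_j$ to $A_j+a'\phi(y+2g_j)+4a'^2\phi^2$. Put $\rho=a'\phi(y+2g_j)/A_j$. Since $(y+2g_j)^2\le4A_j$, $A_j\ge3/4$ and $|a'\phi|\le1/12$, we have $\rho^2\le4a'^2\phi^2/A_j\le1$. Thus $A_j$ is multiplied by at least $1+\rho+\rho^2\ge e^\rho$. It follows that $\Psi_j$ increases by at least $a'e_j(\phi)-4a'^2$.

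An update at $j\ge2$ leaves $g$ unchanged, so it raises $\Psi$ by at least
$$2^j(a\gamma-12a^2)=2^j\gamma^2/48.$$
An update at $1$ raises $\mathbb E\,u(g)$ by at most $2ae_0(\phi)+2a^2$, so the same bound holds there. Initially $\Psi=0$. If $m_j$ updates have been made at $j$ so far, then
$$\Psi\ge\frac{\gamma^2}{48}\sum_j2^jm_j.\tag{1}$$

**Step 2: Rarely consulted folds contribute little.** For fixed $(g_j,v_j)$, the mean of $A_j$ is at most $\exp\mathbb E[bg_j+g_j^2+v_j]$. Markov's inequality for the product of $A_j$ over the fold gives
$$\Pr\big(\Psi_j>\mathbb E[bg_j]+t/n_0\big)\le e^{-t}.$$

Condition on the other folds and on all sign vectors. Fold $j$ affects a step only if that step reaches comparison $j$. It then selects one of at most $4m+1$ outcomes: a test for an update at $j$, a test for an update at $j+1$, or neither. After $s$ such steps, $(g_j,v_j)$ therefore belongs to a fixed set of at most $(4m+1)^s$ pairs.

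Take $t=s\Lambda$ and a union bound over these pairs, over $s\ge1$ and over $j$. The case $s=0$ is trivial. With probability at least $1-\alpha/3$, after every update and for every $j$,
$$\Psi_j\le\mathbb E[bg_j]+\frac{\Lambda}{n_0}\sum_{l\ge j}m_l .$$
Since $bg-u(g)\le b^2/2\le1/2$, summing gives
$$\Psi\le\frac12+\frac{2\Lambda}{n_0}\sum_j2^jm_j\le\frac12+\frac{\gamma^2}{96}\sum_j2^jm_j .$$
Together with (1), this yields $\sum_j2^jm_j\le48/\gamma^2$. Hence the procedure returns within its step limit, and $m_K=0$.

**Step 3: Accuracy.** Because $m_K=0$, the first step that reaches comparison $K$ is the final step, and there $e_K(\phi)=\hat{\mathbb E}_K[y\phi]$. The tests of that first step are independent of fold $K$. By Bernstein's inequality, all of them satisfy $|\hat{\mathbb E}_K[y\phi]-\mathbb E[b\phi]|\le\gamma$, except with probability $2me^{-n_0\gamma^2/4}\le\alpha/3$.

In the final step, $|e_K(\phi)-e_0(\phi)|\le K\gamma$ for every test. Truncating $\phi_\xi$ changes $\mathbb E[(q-b)\phi_\xi]$ by at most $2\gamma$. So $V=\mathbb E[(q-b)h_q]$ satisfies $|\langle\xi,V\rangle|\le4(K+3)\gamma=\eta/2$ for every kept $\xi$.

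In each step, $V$ is determined before the signs are drawn. The Paley–Zygmund inequality gives $|\langle\xi,V\rangle|\ge\|V\|/2$ with probability at least $3/16$. By Markov's inequality, $\xi$ is discarded with probability at most $1/16$. By the choice of $m$, with probability at least $1-\alpha/3$ every step has a kept $\xi$ with $|\langle\xi,V\rangle|\ge\|V\|/2$. In the final step this gives $\|V\|\le\eta$. ∎

### A.2 Proof of Theorem 2

Let $J_q(\theta)=J^f(\theta)+\mathbb E_{\pi_\theta}q$. Then
$$\nabla J_q(\theta)-\nabla J(\theta)=\mathbb E_{\pi_\theta}[(q-b)\nabla\log\pi_\theta].$$

**Part (a).** Since $J_q$ is continuous and bounded above, $J_q(\theta)-\frac\epsilon2\|\theta\|$ has a maximizer $\theta_q$. It satisfies $\|\nabla J_q(\theta_q)\|\le\epsilon/2$. Apply Lemma 1 with
$$\nu=\pi_{\rm ref},\qquad h_q=\frac{\pi_{\theta_q}}{\sqrt C\,\pi_{\rm ref}}\nabla\log\pi_{\theta_q},\qquad\eta=\frac{\epsilon}{2\sqrt C},\qquad\alpha=\frac13 .$$
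The returned $q$ has $\|\nabla J(\theta_q)\|\le\epsilon$.

**An ascent round.** Given the current point $\theta'$, let $\theta_q$ maximize $J_q(\theta)-\frac\epsilon2\|\theta-\theta'\|$ over $\|\theta-\theta'\|\le1$. By Assumption 1, the ratio $w=\pi_{\theta_q}/\pi_{\theta'}$ is at most $e$. Apply Lemma 1 with
$$\nu=\pi_{\theta'},\qquad h_q=\tfrac13\big(w\nabla\log\pi_{\theta_q},\ w-1\big),\qquad\eta=\frac\epsilon{12},\qquad\alpha=\frac{\epsilon}{300}.$$
This takes $\tilde O(\epsilon^{-2})$ labels. On success, both the gradient of $J_q$ at $\theta_q$ and its increment from $\theta'$ to $\theta_q$ are within $\epsilon/4$ of those of $J$.

If $\|\theta_q-\theta'\|<1$, then $\|\nabla J_q(\theta_q)\|\le\epsilon/2$, and we output $\theta_q$. Otherwise $J_q(\theta_q)-J_q(\theta')\ge\epsilon/2$. We then move to $\theta_q$, travelling distance $1$ and raising $J$ by at least $\epsilon/4$. We use at most $41/\epsilon$ ascent rounds below, so all of them succeed with probability at least $5/6$.

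**Part (b).** Start at a point $\theta_f$ with $J^f(\theta_f)\ge\sup J^f-\epsilon$. Since $|J-J^f|\le\delta$, we have $\sup J-J(\theta_f)\le3\delta$. The ascent therefore stops within $12\delta/\epsilon+1$ rounds.

**Part (c).** If $D\ge\delta/\epsilon$, use (b). Otherwise put $\eta=D\epsilon\le1$ and
$$\bar J(\theta)=J(\theta)-\tfrac\epsilon8\|\theta-\theta_f\|.$$
Its global maximum is attained within distance $24/\epsilon$ of $\theta_f$. This ball has an $\eta$-net of size at most $(49/\epsilon^2)^d$.

For $z\sim\pi_{\rm ref}$, the variable $y\,\pi_\theta(z)/\pi_{\rm ref}(z)$ has mean $\mathbb E_{\pi_\theta}b$ and variance at most $C$. Using medians of means, $\tilde O(Cd/\eta^2)$ labels estimate this mean to within $\eta$ at all net points, with probability at least $5/6$. The map $\theta\mapsto\mathbb E_{\pi_\theta}b$ is $1$-Lipschitz, so $\bar J$ is then known to within $2\eta$ on the ball.

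Start the ascent at a point whose estimate is within $\eta$ of the supremum. Its $\bar J$-value is within $5\eta$ of the global maximum. Each nonfinal round raises $\bar J$ by at least $\epsilon/8$, so there are at most $40D+1$ ascent rounds. ∎

## B Proof of Theorem 3

The symbol $\lesssim$ hides absolute constants. By the choice of $c_1$, we may assume that $L$ exceeds any absolute constant.

### B.1 The construction

Set
$$H=\lfloor C\rfloor,\qquad m=\max\Big\{L,\Big\lfloor\frac{\min(d,D^2)}{73L}\Big\rfloor\Big\},\qquad p=12mL,\qquad W=4^{mL},$$
and let $\gamma=L^{-2}$ and $\epsilon_0=L^6\epsilon$. The hypotheses give
$$L^{10}D\le H\le e^{L/8},\qquad 6p+1\le d,\qquad \tfrac1{13}\min(d,D^2)\le p\le(D+4L)^2.\tag{2}$$

**Passwords.** A password is an element $w\in[W]$. The Gilbert–Varshamov bound provides $e^{p/8}\ge W$ sign vectors at pairwise Hamming distance at least $p/4$. Hence there are unit vectors $\mathsf c(w)\in\{\pm p^{-1/2}\}^p$ at pairwise Euclidean distance at least $1$.

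Prompts are uniform pairs $x=(i,\iota)\in[p]\times[3Hp]$. We call $i$ the *coordinate* of the prompt. Fix hash values $\mathsf h_x(w)\in[H]$ with two properties.

- **(H1)** For any set $E$ of at most $2m$ pairs $(x,a)$, at most a $2H^{-|E|}$ fraction of passwords satisfy $\mathsf h_x(w)=a$ for all $(x,a)\in E$.
- **(H2)** For each $i$ and each $w\ne w'$, at most a $2/H$ fraction of the $\iota$ satisfy $\mathsf h_{(i,\iota)}(w)=\mathsf h_{(i,\iota)}(w')$.

Independent uniform hash values have both properties with positive probability. In (H1), a set that repeats a prompt is satisfied by no password. For any other set the count is binomial with mean at least $e^{mL}$, so it exceeds twice its mean with probability at most $\exp(-e^{mL}/3)$. There are at most $(4H^2p^2)^{2m}$ sets. Each of the at most $pW^2$ conditions in (H2) fails with probability at most $e^{-p}$. These failure probabilities sum to less than $1$.

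**A smooth step.** Let $\zeta=1/(2\cosh(L/2)-2)\le2e^{-L/2}$. Define $\chi(s)=0$ for $s\le0$, $\chi(s)=\zeta(\cosh(Ls)-1)$ on $[0,1/2]$, and $\chi(s)=1-\chi(1-s)$ for $s\ge1/2$. This function has a Lipschitz derivative. With $\underline\chi=\min(\chi,1-\chi)$,
$$L\underline\chi\le\chi'\le L(\underline\chi+\zeta),\qquad|\chi''|\le L^2(\underline\chi+\zeta)\ \text{ almost everywhere}.\tag{3}$$
Also fix a smooth function $\mathrm{cl}:\mathbb R\to[-2,2]$ that equals the identity on $[-1,1]$ and has bounded first and second derivatives.

**Policies.** A completion is a string $(s_0,a_1,s_1,\dots,a_D,s_D)$, where $s_0\in\{\pm1\}$, $a_j\in[H]$ and $s_j\in\{\pm1\}^3$. The reference policy is uniform.

The parameter consists of a clock $t\in\mathbb R$ and six registers in $\mathbb R^p$; any remaining coordinates are ignored. Write $u_j$ for register number $j\bmod6$. Define
$$\omega_j=\chi(t-j+2)\,\chi(j+2-t),\qquad\beta_j=\chi(t-j+1)-\chi(t-j),$$
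$$\phi_{j,w}=\omega_j\,\chi\big(2-4\|u_j-\mathsf c(w)\|\big).$$
At any parameter, at most four of the $\phi_{j,w}$ are nonzero. Also $\omega_j=1$ on the support of $\beta_j$.

Fix a public password $w_1$, and put
$$v_0=\frac\gamma D\,\omega_1\,\mathrm{cl}(\langle u_1,\mathsf c(w_1)\rangle)-\frac12\mathrm{cl}(t/D),\qquad v_{j,i}=\Big(\frac{t\beta_j+2\gamma}{D},\ \mathrm{cl}(u_{j-1,i}),\ \mathrm{cl}(u_{j+1,i})\Big).$$
All these entries lie in $[-2,2]$. The policy is $\pi_\theta=R_\theta\pi_{\rm ref}$, where
$$R_\theta=1+\frac{s_0v_0}8+\frac1L\sum_{j=1}^D\sum_w\phi_{j,w}\Big(H\,\mathbf 1\{a_j=\mathsf h_x(w)\}\Big(1+\frac{\langle s_j,v_{j,i}\rangle}{12}\Big)-1\Big).$$
For each prompt, $R_\theta$ has mean $1$ under the reference policy.

**Rewards.** Draw $w_2,\dots,w_D$ independently and uniformly. Write $c_j=\mathsf c(w_j)$ for $1\le j\le D$, and $c_0=c_{D+1}=0$. A pair $z$ *hits level $j$* if $a_j=\mathsf h_x(w_j)$. Let
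$$\tilde r(z)=8D\epsilon_0s_0+12L\epsilon_0\sum_{j=1}^D\mathbf 1\{z\text{ hits level }j\}\,\big\langle s_j,\ (D,\ \gamma p\,c_{j-1,i},\ \gamma p\,c_{j+1,i})\big\rangle .$$
Let $r$ be $\tilde r$ clipped to $[-\delta/2,\delta/2]$. The teacher is $f=0$, and labels are $\pm1$ with mean $r$. Assumption 3 holds.

Each level contributes at most $A_1$ to $|\tilde r|$, and each codeword entry contributes at most $A_2$, where
$$A_1=12L\epsilon_0(D+2\sqrt p),\qquad A_2=12L\epsilon_0\sqrt p .$$
By (2), $A_1\le48L^2D\epsilon_0\le48\delta/L^3$.

Finally, let $\Theta$ be the convex set on which $t\in[1,D]$ and every register has norm at most $1$. The regularizer is $\Omega(\theta)=(L^3/\epsilon)\operatorname{dist}(\theta,\Theta)^2$. Only the reward depends on the hidden passwords.

### B.2 Regularity of the policies

**Lemma 2.** We have $\frac12\le R_\theta\le H$ and $D_{\rm KL}(\pi_\theta\|\pi_{\rm ref})\le1$. Moreover $\|\nabla R_\theta\|\lesssim LR_\theta$, and $\|\nabla^2R_\theta\|\lesssim L^2R_\theta$ almost everywhere.

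*Proof.* Let $\Sigma=\sum_{j,w}\phi_{j,w}\mathbf 1\{a_j=\mathsf h_x(w)\}\le4$. Then
$$\tfrac12+\tfrac{H}{2L}\Sigma\le R_\theta\le\tfrac54+\tfrac{3H}{2L}\Sigma\le H.$$
By (3), the first and second derivatives of $\phi_{j,w}$ are $\lesssim L(\phi_{j,w}+\zeta)$ and $\lesssim L^2(\phi_{j,w}+\zeta)$. They vanish almost everywhere on $\{\phi_{j,w}=0\}$. The first and second derivatives of $v_0$ and $v_{j,i}$ are $\lesssim L$ and $\lesssim L^2$. Since $\zeta H\le1$, we obtain $\|\nabla R_\theta\|\lesssim L+H\Sigma$ and $\|\nabla^2R_\theta\|\lesssim L(L+H\Sigma)$. The derivative claims follow.

The set $\{\Sigma>0\}$ has $\pi_\theta$-mass at most $5/H+4/L\le5/L$. Thus the KL divergence is at most $\ln(5/4)+(5/L)\ln H<1$. ∎

The instance given to the learner uses the parameter $L^2\theta$. By Lemma 2, its scores are bounded by $1$ and are $1$-Lipschitz, and Assumption 2 holds. We continue in the original coordinates, where success means $\|\nabla J(\theta)\|\le L^2\epsilon$.

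### B.3 Stationary points reveal the last password

**Lemma 3.** If $\|\nabla J(\theta)\|\le L^2\epsilon$, then the projection of $\theta$ onto $\Theta$ satisfies $\|u_D-c_D\|\le1/4$.

*Proof.* Let $F(\theta)=\mathbb E_{\pi_\theta}r$, $\rho_j=\|u_j-c_j\|$ and $\psi_j=\chi(2-4\rho_j)$. Define
$$\Phi=t\sum_j\beta_j\psi_j-\frac t2+\gamma\sum_j\omega_j\psi_j\big(2+\langle u_{j-1},c_{j-1}\rangle+\langle u_{j+1},c_{j+1}\rangle\big)+\gamma\omega_1\langle u_1,c_1\rangle ,$$
where the sums run over $1\le j\le D$.

**Step 1: Comparison with $\Phi$.** Let $\kappa_{i,j,w}$ be the fraction of $\iota$ with $\mathsf h_{(i,\iota)}(w)=\mathsf h_{(i,\iota)}(w_j)$. The signs are independent under $\pi_{\rm ref}$, so on $\Theta$,
$$\frac{\mathbb E_{\pi_\theta}\tilde r}{\epsilon_0}=Dv_0+\sum_{j,w}\phi_{j,w}\sum_{i=1}^p\kappa_{i,j,w}\Big(\frac{t\beta_j+2\gamma}p+\gamma c_{j-1,i}u_{j-1,i}+\gamma c_{j+1,i}u_{j+1,i}\Big).$$
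The term $Dv_0$ and the terms with $w=w_j$ sum to $\Phi$. By (H2), the remaining terms have gradient $\lesssim LD/H\le L^{-9}$.

Clipping changes $\tilde r$ only when more than $L$ levels are hit. This has reference probability at most $(D/H)^L\le e^{-L}$. Clipping therefore changes the gradient of the expected reward by $\lesssim LH\cdot DA_1e^{-L}\lesssim L^{-9}\epsilon_0$. Thus $\|\nabla F/\epsilon_0-\nabla\Phi\|\lesssim L^{-9}$ on $\Theta$.

**Step 2: Removing the regularizer.** By Lemma 2, $\nabla F$ has norm $\lesssim L$ and Lipschitz constant $\lesssim L^2$. Let $\bar\theta$ be the projection of $\theta$. We have $\nabla\Omega(\theta)=2(L^3/\epsilon)(\theta-\bar\theta)$, so $\|\theta-\bar\theta\|\lesssim\epsilon/L$. This gradient has nonpositive inner product with $\theta'-\bar\theta$ for every $\theta'\in\Theta$. Hence $\langle\nabla F(\bar\theta),\theta'-\bar\theta\rangle\le2L^2\epsilon\|\theta'-\bar\theta\|$, and Step 1 gives
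$$\langle\nabla\Phi(\bar\theta),\theta'-\bar\theta\rangle\le L^{-3}\|\theta'-\bar\theta\|\qquad\text{for all }\theta'\in\Theta.\tag{4}$$

**Step 3: Moving a register.** Work at $\bar\theta$, and choose $1\le j<D$ with $t\in[j,j+1]$. The terms of $\Phi$ that are active at this $t$ involve only $u_{j-2},\dots,u_{j+3}$, which are distinct registers. Also $\omega_j=\omega_{j+1}=1$.

Let $\{l,l'\}=\{j,j+1\}$, and move $u_l$ straight toward $c_l$ at unit speed. No term of $\Phi$ decreases, and $\langle u_l,c_l\rangle$ increases at rate at least $\rho_l/2$. By (4),
$$4t\beta_l\,\chi'(2-4\rho_l)+\tfrac\gamma2\rho_l\big(\psi_{l'}+\mathbf 1\{l=1\}\big)\le L^{-3}.\tag{5}$$
If $\psi_{l'}\ge1/8$ or $l=1$, then (5) gives $\rho_l\le16/L$, and so $\psi_l=1$. Only two cases remain: either $\psi_j=\psi_{j+1}=1$, or both are below $1/8$ and $j\ge2$.

**Step 4: Moving the clock.** We have $\beta_j+\beta_{j+1}=1$ and
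$$\partial_t\Phi=\beta_j\psi_j+\beta_{j+1}\psi_{j+1}-\tfrac12+t\chi'(t-j)(\psi_{j+1}-\psi_j)+O(1/L).$$
In the second case, (3) and (5) give $4Lt\beta_l\psi_l\le L^{-3}$ for both values of $l$. Since $\chi'(t-j)\le L(\min(\beta_j,\beta_{j+1})+\zeta)$, the term containing $\chi'$ is at most $L^{-3}+DL\zeta$ in absolute value. Hence $\partial_t\Phi<-1/4$. Because $t\ge2$, this contradicts (4).

In the first case $\partial_t\Phi>1/4$, so (4) forces $t=D$. Then $\psi_D=1$, which means $\rho_D\le1/4$. ∎

### B.4 Levels are opened in order

Put $\tau=\lfloor(LA_1)^{-2}\rfloor$ and $\tau'=\lfloor(LA_2)^{-2}\rfloor$. Then $\tau\ge1$ and $\tau'\ge4\tau$. Order the queries within each round, and measure time in queries. Let $N_j(x)$ count the queries so far that have prompt $x$ and hit level $j$. Define
$$X_j=\sum_x\frac{\min(N_j(x),\tau)}\tau,\qquad Y_j=\#\Big\{i:\sum_\iota N_j(i,\iota)\ge\tau'\Big\},\qquad Y_{D+1}=0 .$$
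At most $X_j$ coordinates have $\tau$ or more hits on level $j$. In particular, $Y_j\le X_j$.

Let $T_j$ be the first time at which $X_j=2m$, with $T_j=\infty$ if there is none. Let $T_j^-$ be the time just before the round that contains query $T_j$.

**Lemma 4.** Suppose the learner makes at most $Q\tau$ queries, where $Q=mH/100$. For each $j\in\{2,\dots,D\}$, the event
$$\mathcal E_j=\big\{T_j<\infty\ \text{ and }\ (Y_{j-1}+Y_{j+1})(T_j^-)\le6m\big\}$$
has probability at most $e^{-m/2}$.

*Proof.* Fix the learner's random seed and all passwords except $w=w_j$. The reward depends on $w$ through the level-$j$ term, and through the entries $\mathsf c(w)_i$ in the terms of levels $j\pm1$.

**Step 1: A muted experiment.** Define a second experiment by deleting two kinds of contribution from $\tilde r$ before clipping.

- Delete the level-$j$ term if the pair $(x,a_j)$ has appeared in fewer than $\tau$ earlier queries.
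- For each of the levels $j\pm1$, delete its entry containing $\mathsf c(w)_i$ if that level has had fewer than $\tau'$ earlier hits with coordinate $i$.

Given $w$, the event $\mathcal E_j$ is determined by the labels of the rounds completed before $X_j$ reaches $2m$. Whether a round is of this kind is determined before its labels are drawn. In these rounds, at most $2m\tau$ nonzero level-$j$ terms are deleted. At most $p\tau'$ entries are deleted for each neighboring level. Along every transcript, the squared differences between the two experiments' label means therefore sum to at most
$$3(2m\tau A_1^2+2p\tau'A_2^2)\le6(m+p)/L^2\le78m/L .$$

Two $\pm1$ variables with means $a,a'\in[-1/2,1/2]$ have $\chi^2$-divergence at most $\frac43(a-a')^2$. So the likelihood ratio of these labels has second moment at most $e^{104m/L}\le e^{m/4}$ in the muted experiment. Applying Cauchy–Schwarz, with $w$ uniform, gives
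$$\Pr(\mathcal E_j)\le e^{m/8}\,{\Pr}_{\rm muted}(\mathcal E_j)^{1/2}.\tag{6}$$

**Step 2: A decision tree.** Fix the uniform random numbers that generate the labels. The muted experiment can then be simulated by a deterministic decision tree that asks two kinds of question about $w$.

- When a pair $e=(x,a)$ appears at position $j$ for the $\tau$-th time, it asks for $I_e(w)=\mathbf 1\{\mathsf h_x(w)=a\}$.
- At the end of a round, before producing that round's labels, it asks for the sign of $\mathsf c(w)_i$ for every coordinate newly counted by $Y_{j-1}$ or $Y_{j+1}$.

The tree halts after $2m$ positive answers of the first kind, or when the learner stops. It also halts, without asking for further signs, at the end of any round with $Y_{j-1}+Y_{j+1}>6m$. It thus asks at most $Q$ pair questions and at most $6m$ sign questions. Consequently at most $2^{6m}Q^l/l!$ leaves have exactly $l$ positive pair answers.

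**Step 3: Counting passwords.** At a leaf, let $\alpha_e$ be the number of appearances of $e$, capped at $\tau$ and divided by $\tau$. These numbers are fixed by the leaf, lie in $[0,1]$, and sum to at most $Q$. On $\mathcal E_j$ the tree runs at least through query $T_j$, so $\sum_e\alpha_eI_e(w)\ge2m$.

Consider a leaf with $l$ positively answered pairs. If $w$ reaches this leaf and $\mathcal E_j$ holds, then $I_e(w)=1$ for those $l$ pairs. Moreover, the values $\alpha_eI_e(w)$ of all other pairs sum to at least $2m-l$.

We use the moment method of Schmidt et al. (1995). If numbers in $[0,1]$ sum to at least an integer $s$, then their $s$-th elementary symmetric polynomial is at least $1$. Indeed, choosing distinct indices one at a time shows that the sum over ordered $s$-tuples is at least $s!$. Apply this with $s=2m-l$ and take expectations using (H1). The leaf contributes probability at most
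$$2H^{-2m}\,\frac{Q^{2m-l}}{(2m-l)!}.$$
Summing over leaves gives
$${\Pr}_{\rm muted}(\mathcal E_j)\le2\cdot2^{6m}\frac{(2Q/H)^{2m}}{(2m)!}\le2\Big(\frac{8eQ}{mH}\Big)^{2m}\le e^{-2m}.$$
The lemma now follows from (6). ∎

### B.5 Completing the proof

If $n>Q\tau/2$, then (2) gives
$$n\gtrsim\frac{Hp}{L^5\epsilon_0^2(D^2+p)}\gtrsim\frac{\min\{C,Cd/D^2\}}{L^{17}\epsilon^2}.$$
This is the first alternative.

Now suppose $n\le Q\tau/2$. By Lemma 3, a successful output determines $w_D$. Append one round that uses the decoded password to hit level $D$ exactly $\tau$ times on each of $2m$ prompts. The extended learner makes at most $Q\tau$ queries, and it has $T_D<\infty$ with probability at least $2/3$. By Lemma 4, the events $\mathcal E_j$ have total probability at most $De^{-m/2}<1/2$. So there is a run in which $T_D<\infty$ and no $\mathcal E_j$ occurs.

We argue downward from $j=D$ in this run. Suppose $T_j<\infty$, and either $j=D$ or $T_j<T_{j+1}$. Then $Y_{j+1}(T_j^-)\le2m$. Since $\mathcal E_j$ fails, $Y_{j-1}(T_j^-)>4m$. This implies $T_{j-1}\le T_j^-$, so $T_{j-1}$ lies in an earlier round than $T_j$.

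At time $T_{j-1}$, at most $2m$ coordinates have $\tau$ or more hits on level $j-1$. By time $T_j^-$, more than $4m$ coordinates have $\tau'$ or more. Each query has only one coordinate, so
$$T_j-T_{j-1}\ge2m(\tau'-\tau)\ge m\tau' .$$

Thus $T_1,\dots,T_D$ lie in distinct rounds, which gives $k+1\ge D$. Also $n+2m\tau\ge(D-1)m\tau'$, and hence
$$n\ge\frac{Dm\tau'}2\gtrsim\frac{D}{L^{17}\epsilon^2}.$$
This is the second alternative. ∎

## C Proofs of Theorem 1 and Corollary 1

**A two-point bound.** We first show that $n^\star\gtrsim\epsilon^{-2}$. Take one prompt, completions $o\in\{\pm1\}$, a uniform reference policy, $f=0$ and $\pm1$ labels. Let
$$\pi_\theta(o)=\tfrac12\big(1+\tfrac o2\sin\theta_1\big),\qquad\Omega(\theta)=\epsilon\theta_1^2,\qquad r_\pm(o)=\pm4\epsilon o .$$
Assumptions 1–3 hold, and the KL divergence from the reference is below $1$.

The two objectives have derivatives $2\epsilon(\pm\cos\theta_1-\theta_1)$. A common $\epsilon$-stationary point would have $|\theta_1|\le1/2$ and $|\cos\theta_1|\le1/2$, which is impossible. A successful learner therefore distinguishes the two rewards. Each query contributes $O(\epsilon^2)$ to the KL divergence between the transcripts, so Pinsker's inequality gives the claim.

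**Part (i).** Let $M=\min\{C,(Cd)^{1/3},\delta/\epsilon\}$. Theorem 2 gives the upper bound, with $D=(Cd)^{1/3}$ in (c). Part (a) is needed only when $C\le1/\epsilon$, so all logarithms depend on $\epsilon$ alone.

For the lower bound, replace $C$ by $\min\{C,\epsilon^{-3}\}$. This leaves $M$ unchanged and makes $L=O(\log(1/\epsilon))$. If $M<3L^{11}$, use the two-point bound. Otherwise apply Theorem 3 with $D=\lfloor M/L^{11}\rfloor$. Since $\min\{C,Cd/D^2\}\ge D$, both alternatives give $n\ge L^{-30}M/\epsilon^2$.

**Part (ii).** Let $M_k=\min\{C,\ Cd/k^2+(Cd)^{1/3}\}$. For $k\ge42$, the upper bound follows from Theorem 2(a) and from Theorem 2(c) with $D=\min\{k/42,(Cd)^{1/3}\}$. For $k<42$ we have $M_k\asymp C$, so (a) suffices.

For the lower bound, choose $c$ so that the hypothesis implies $k+2\le L^{-11}\delta/\epsilon$. There are three cases.

- If $k\ge(Cd)^{1/3}$, then $M_k\le2M$, and part (i) applies.
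- If $k<(Cd)^{1/3}$ and $k+2>L^{-11}C$, then $M\ge\min\{C,k\}\ge M_k/(3L^{11})$. Part (i) applies again.
- Otherwise apply Theorem 3 with $D=k+2$. Its second alternative is impossible, and its first gives $n\gtrsim L^{-18}M_k/\epsilon^2$. ∎

**Corollary 1.** Theorem 2(b) does not use coverage, so it gives the upper bound. For the lower bound, take the instances from part (i) with $C=\epsilon^{-3}$. They have $M=\delta/\epsilon$, and their policies have KL divergence at most $1$ from the reference. ∎
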